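# THE PARAMETRIC BUDGET PROBLEM ON NETWORKS OF POLYNOMIAL AVERAGE DEGREE: SUBLINEAR TIME PER BREAKPOINT AFTER A POLYNOMIAL OVERHEAD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper concerns the time needed to find, for every budget, the best purchase of additional link capacity in a network with $n$ nodes and $m$ links. Prices are linear, and all data are polynomially bounded integers. Known methods spend about $m$ steps on each of the $K$ linear pieces of the budget curve.

For every $\varepsilon>0$ we give a randomized algorithm whose expected time on networks with $m\ge n^{1+\varepsilon}$ is $O(Km^{1-\delta}+n^k)$, where $\delta>0$ and $k$ depend only on $\varepsilon$. Under the Strong Exponential Time Hypothesis, no bound of this form holds for $m=O(n)$.

## 1. Introduction

Must a planner who wants the best allocation of every budget examine the whole network each time the marginal price of flow changes? Fulkerson's algorithm [10] does so, since each stage is a maximal flow computation. One minimum cost flow can now be found in nearly linear time [18], and a search for breakpoints in the manner of Eisner and Severance [9] then solves the parametric problem in time $\tilde O(Km)$. The factor $K$ can be any power of $n$ even for polynomially bounded data, as Zadeh's networks [17] show.

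We prove that the factor $m$ can be lowered to $m^{1-\delta}$ whenever the average degree is a positive power of $n$, at an additive cost $n^k$. Under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, we prove that this is impossible for bounded average degree. The algorithm applies more generally to many minimum cost flow problems with different supplies on one network. Our $\delta$ is very small and our $k$ very large, so there is a gain only when $K$ exceeds a large power of $n$.

There are two reasons for the gain. First, many problems on one network can share the work of locating their few critical arcs. Alman and Vassilevska Williams [2] found such a saving for selected entries of thin matrix products; see also [14]. Sparse networks require products whose fixed factor is nearly square. We treat these by combining Alman's observation that Kronecker powers are not rigid [1] with a construction in the style of Coppersmith [6].

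Second, the shared computation is seldom needed. We introduce a barrier function, based on matrix entropy, along whose central path only a small fraction of the nodes need their arcs read again. Adaptive barrier weights are due to Lee and Sidford [12], monitoring by expanders over dyadic intervals comes from [5], and descent along cuts comes from [4]. The lower bound combines a counter of the kind used in [8, 17] with a flow encoding of satisfiability in the spirit of [11].

Section 2 formulates the problem and its dual. Section 3 introduces the related convex problems, and Section 4 states the algorithm. Section 5 gives the example behind the lower bound. Section 6 contains the theorems and proofs.

## 2. The Budget Problem

Link $ij$ has capacity $c_{ij}\ge0$ and price $a_{ij}\ge1$ per added unit. These are integers of size $n^{O(1)}$; the exponent affects only constant factors. The sink is reachable from the source. Let $B(v)$ be the least value of $\sum a_{ij}y_{ij}$, $y\ge0$, for which the capacities $c+y$ admit a flow of value $v$.

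Replace each link by a free arc of capacity $c_{ij}$ and a paid arc of cost $a_{ij}$ and ample capacity. Then $B(v)$ is the value of a minimum cost flow problem. Hence $B$ is convex and piecewise linear, with integral breakpoints and slopes. Let $K$ be its number of pieces.

To *solve the parametric problem* is to list the breakpoints, with the value of $B$ and an optimal $y$ at each. Intermediate budgets are then handled by convex combinations, and larger budgets by enlarging a cheapest chain [10]. No breakpoint exceeds $\sum c_{ij}$, since a larger integral flow contains a chain of paid arcs.

We shall treat many feasible minimum cost flow problems that differ only in their supplies $b$. For an arc $e=uv$ with capacity $c_e>0$ and cost $a_e$, put $z_e=\pi_v-\pi_u-a_e$. The dual problem asks for node numbers $\pi$ that minimize
$$\sum_e c_e\max(0,z_e)+\sum_v b_v\pi_v. \tag{1}$$

Join each node to a new root by two opposite arcs of prohibitive cost. Choose their capacities so that filling every arc halfway meets the supplies. These $O(n)$ *private* arcs are now the only difference between the problems, and minimizing (1) is the same as minimizing
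$$\Theta(\pi)=\sum_e c_e|z_e|. \tag{2}$$

A node of large degree can be replaced by a path of copies, tied together by terms $c|\pi'-\pi''|$ with large $c$. After halving $\varepsilon$, we may therefore assume that the network is connected and has maximum degree $d$, where $n^\varepsilon\le d\le n$. We write $m$ for $nd$. This changes $n$ and $m$ by constant factors.

## 3. The Related Problems

The letter $\Gamma$ denotes a factor $n^{o(1)}$, possibly different at each occurrence. Throughout, $n$ is large. Put
$$W=n^{\mu},\qquad \tau=W^{-C_0},\qquad \kappa=e^{3\sqrt{\log n}},\qquad q=6\kappa .$$
Here $C_0$ is a large absolute constant. Exponents in $W^{O(1)}$ and $\tau^{-O(1)}$ are absolute and independent of $C_0$. We take $\mu>0$ so small, given $\varepsilon$ and $C_0$, that every term $n\tau^{-O(1)}$ below is at most $\tau^3m$.

Let $\omega(x)=|x|-\log(1+|x|)$ and $\chi(x)=\min(1,x^2)$. We have
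$$\omega(x)\ge\chi(x)/4,\qquad \omega(rx)\le r^2\omega(x)\ \ (r\ge1),\qquad \omega(x)\ge r|x|-r^2\ \ (0\le r\le\tfrac12). \tag{3}$$
The *remainder* of a function $g$ at $z$ is $g(z+h)-g(z)-g'(z)h$. If $g''\ge\sum_i\beta_i/r_i^2$, with $\beta_i\ge0$ and positive 1-Lipschitz functions $r_i$, then integration shows that the remainder is at least $\sum_i\beta_i\omega(h/r_i(z))$.

Given $\lambda>0$, define the *width* of an arc and its smooth version by
$$s_e=|z_e|+\frac{W^2}{\lambda c_e},\qquad \bar s_e=\frac{W^2+\omega(\lambda c_ez_e)}{\lambda c_e}\in[s_e/2,\,s_e].$$
A *scale* $\sigma$ is one of the $O(\log n)$ powers of two in a range $[n^{-O(1)},n^{O(1)}]$.

For each scale we introduce a variable $X_\sigma$, an $n\times n$ positive semidefinite matrix with unit diagonal. Write $X_\sigma(e)$ for its entry at the two ends of $e$. Put
$$S(X)=\operatorname{tr}X\log X,\qquad P(u)=W\log(1+e^u/W),$$
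$$\psi_{e\sigma}=q\log\Big(1+\frac{\bar s_e}{q\sigma}\Big),\qquad u_{e\sigma}=\kappa(1-X_\sigma(e))-\psi_{e\sigma}.$$
*Related problem $\lambda$* is to minimize
$$\Psi_\lambda(\pi,X)=\sum_e\omega(\lambda c_ez_e)+\sum_\sigma\Big[d\,S(X_\sigma)+\sum_eP(u_{e\sigma})\Big]. \tag{4}$$

The *gap* of $(\pi,X)$ is the excess of (4) over its minimum. The *weights* are $w_{e\sigma}=P'(u_{e\sigma})\in(0,W)$. Note that $P''\le P'\le P$. An arc is *$\sigma$-short* if $s_e\le2q\sigma$; otherwise $w_{e\sigma}\le e^{-\kappa}$, which is below every power of $1/n$.

Each bracket in (4) is nonnegative, and is $O(m\log n)$ when $X_\sigma$ has all entries one. Hence a state with gap $O(m)$ satisfies
$$\sum_{e,\sigma}w_{e\sigma}\le\Gamma m. \tag{5}$$
We keep $\lambda$ and $1/\lambda$ polynomially bounded. The widths of such states then lie in a fixed polynomial range, which the scales are chosen to cover.

Informally, $X_\sigma$ assigns a unit vector to each node. The term $S$ pushes these vectors apart, and short arcs hold them together. Nodes whose vectors stay close will have nearly equal changes in $\pi$.

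## 4. The Algorithm

A graph with node volumes $D_v\ge2\deg(v)$ is a *$\phi$-expander* if every cut has at least $\phi$ times the volume of its lighter side in edges. For a node vector $h$ and an edge $e=uv$, write $h_e=h_v-h_u$. We use three tools. The first two follow from [15] after padding degrees with loops.

**(T1)** [15, Theorem 1.2 and its proof.] In time $\Gamma\sum D_v/\phi$, a graph can with high probability be partitioned into induced $\phi$-expanders. The partition arises from successive splits in two, each cutting $O(\phi\log^2n)$ times the volume of its lighter side.

**(T2)** [15, Theorem 1.3.] Under online deletions from a $\phi$-expander, one can prune nodes so that the rest remains a $\phi/12$-expander. Count an edge as one deletion and a node as $D_v$. Then $i$ deletions prune volume $O(i/\phi)$ and take time $\Gamma i/\phi^2$. (Once $i$ is a constant fraction of $\phi\sum D_v$, prune everything.)

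**(T3)** [4, Section 5.] Let a graph have positive edge coefficients $U_e$ and a node vector $g$ of sum zero, all in a polynomial range. A deterministic structure supports, in amortized time $\Gamma$, edge insertions and deletions, transfers of $g$ between nodes, and reading a coordinate of a vector $h$. It always offers a set $Y$ and an upper bound $\bar U$ on the sum of $U_e$ over the boundary of $Y$, with
$$\frac{g(Y)}{\bar U}\le\frac1\alpha\min_f\frac{\langle g,f\rangle}{\sum U_e|f_e|},\qquad \alpha=n^{o(1)}.$$
On request it adds a number at most $1/\bar U$ to $h$ on $Y$. It then reports every edge on which $U_eh_e$ has changed by a given threshold $\varepsilon_0$ since the edge was inserted or last reported. In $t$ requests it makes at most $\Gamma t/\varepsilon_0$ reports.

**Schedule.** Start with $\pi=0$ and with $\lambda$ so small that the first sum in (4) is at most 1. A *round* consists of Steps A–D. After every $W^{O(1)}$ rounds, multiply $\lambda$ by $1+\tau$. Stop when $\lambda$ is a large power of $n$.

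A new *epoch* begins whenever $\lambda$ has grown by a factor $1+\eta$, where $\eta=n^{-\gamma/2}$ and $\gamma$ comes from Lemma 2. Step B is performed only in the first round of an epoch, for all problems together. The other steps treat each problem separately. After each round, $\pi$ is rounded to a binary grid of mesh $n^{-O(1)}$, fine enough to change (4) by less than 1.

**Groups.** Each arc is *owned* by one *group* $C$, which has a scale $\sigma_C$, a node set and node volumes $D_v$. Each arc also has a recorded sign $\epsilon_e$, and we maintain the vector
$$\sum_{e=uv}c_e\epsilon_e(\mathbf 1_v-\mathbf 1_u). \tag{6}$$
Step C establishes the following invariant.

> **(I)** An arc owned by $C$ has both ends in $C$ and width in $[\sigma_C/2,7\sigma_C]$. Its $z_e$ has moved by at most $\sigma_C/10$ since its sign was recorded. The arcs that $C$ owns at $v$ lie in a known array of at most $D_v$ arcs.

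Arcs are *implicit* or *explicit*. To *scan* a node is to make all its arcs explicit for the rest of the epoch.

**Step A. (Matrix change.)** Choose $X$ to minimize $\Psi_\lambda(\pi,\cdot)$ within $\tau^2m$. Store random projections of its unit vectors, as in Lemma 6.

**Step B. (Classification.)** Discard all groups. Measuring in units of the grid, put
$$t_r(e)=\lfloor\pi_v/2^r\rfloor-\lfloor\pi_u/2^r\rfloor-\lfloor a_e/2^r\rfloor .$$
Then $|t_r-z_e/2^r|<2$ and $|t_r-2t_{r+1}|\le2$. So either $|t_0|\le3$, or there is exactly one $r$ with $|t_r|\ge4>|t_{r+1}|$.

Classify the arcs by $t_0$ in the first case, by $(r,t_r,t_{r+1})$ in the second, and also by $\lfloor\log_2c_e\rfloor$. Each of the $O(\log^2n)$ classes determines the sign $\epsilon_e$ of $z_e$ and a *nominal scale* $\sigma$ with $\sigma\le s_e\le6\sigma$. The classes are not written out.

For each scale, project the vectors of $X_\sigma$ to $O(\log n)$ dimensions, preserving distances within a factor 2. Take $\lceil\sqrt{\log n}\rceil$ independently shifted cubical grids with cubes of diameter $1/20$. The nodes in one cube form a *cell*.

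By Lemma 2, compute (6) and list the arcs whose ends share no cell of their nominal scale. These arcs and the private arcs become explicit; the others are implicit. For each scale, let $\mathcal P_\sigma$ be the partition of the nodes into one part.

**Step C. (Repair.)** Number the rounds of the epoch from 0, and put $\phi=W^{-2}$.

1. In each cell of scale $\sigma$, scan the nodes whose change in $\pi$ since round 0 differs from the cell's median change by more than $\sigma/20$.

2. For each $\sigma$, sample every arc afresh with probability $\varrho=\tau^{-3}/d$, and keep the $\sigma$-short ones. Refine $\mathcal P_\sigma$ by applying (T1) to the sample inside each part, with parameter $\phi$ and volumes $4\varrho d$. In each cell of scale $\sigma$, scan the nodes outside the part that holds most of that cell. Each part is an *implicit group* with $D_v=d$. It owns the implicit arcs of nominal scale $\sigma$ inside it.

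3. Consider each dyadic interval of rounds that ends now, and each explicit group $C$ that existed at its start. Delete from $C$ the nodes whose change over the interval differs from the $D$-weighted median by more than $\sigma_C/\log^2n$. Prune by (T2).

4. Sort the explicit arcs without an owner by width, $\sigma\le s_e<2\sigma$, and record their signs. For each $\sigma$ apply (T1) with $D_v=2\deg(v)$ and parameter $\log^{-4}n$. The resulting expanders are new *explicit groups* and own their edges. At most half the arcs are cut; repeat on these.

Invariant (I) follows from C1 and C2 for implicit arcs. For explicit arcs it follows from C3, since every interval is a union of $O(\log n)$ dyadic intervals.

**Step D. (Node number change.)** With $X$ fixed, (4) is a constant plus $\sum_eg_e(z_e)$. Put $A=W^5$. Give each group an extra node, also called $C$. We build a displacement $h$, starting from zero.

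A pair $(v,C)$ with $v\in C$ is a *guard*, with stretch $x_{vC}=(h_v-h_C)/\sigma_C$. Guards are *live* until they are released. An arc is *hidden* while both of its guards in its owning group are live, and *exposed* afterwards. We decrease
$$M(h)=\sum_{\rm exposed}[g_e(z_e+h_e)-g_e(z_e)]+\sum_{\rm hidden}g_e'(z_e)h_e+Q,\qquad Q=300A\sum_{\rm live}D_vx_{vC}^2 .$$

Run (T3) with $\varepsilon_0=1/(AW)$ and an estimate of $\nabla M$. Its edges are the exposed arcs, with $U=1/(32s)$ for the current width $s$, and the live guards, with $U=\tau D_v/\sigma_C$. While $g(Y)/\bar U\le-1/\alpha$, add $\varepsilon_0/\bar U$ to $h$ on $Y$ and refresh the data of the reported edges.

*Mark* an arc when a refresh finds $|h_e|>s_e/2$, where $s_e$ is its width at $h=0$. Marks cause temporary deletions, followed by (T2). A marked arc is deleted from its explicit group, if it has one. A node with $\phi d/100$ marked arcs is deleted from the sampled expanders of C2. A guard is *dropped* if its node is deleted or pruned from its group in this way.

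Release a guard in three cases:

- at the start, if $D_v<\tau^{-2}$;
- when it is dropped;
- when a refresh finds $|x_{vC}|\ge\theta$, where $\theta=W^{-O(1)}$ is sufficiently small.

When no move remains, add $h$ to $\pi$ and undo the temporary deletions.

Some comments may help. Step D reads about $\tau^2m$ arcs and is performed about $1/\tau$ times. Step B saves only a factor $n^{\gamma}$, so it can be afforded only once per epoch. The purpose of the matrices $X_\sigma$ is to ensure that Step C scans only about $\eta^2n$ nodes in each of the roughly $1/\eta$ epochs.

## 5. An Example

We construct a sparse network whose budget curve decides satisfiability. For a network with capacities and nonnegative costs, duality gives
$$\max_v\,(tv-B(v))=\min\Big\{\sum_ec_e\max(0,z_e):\ \pi_{\rm source}=0,\ \pi_{\rm sink}=t\Big\}. \tag{7}$$

The right side can evaluate a circuit. Give each gate $g$ a strength $N_g$, and each of its inputs $u$ an offset $a\ge0$.

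- A *max gate* has correct value $\max(\pi_u-a)$. It receives a free arc of capacity $N_g$ from the source, and sends each input an arc of capacity $2N_g$ and cost $a$. The source is always an input, with offset 0.
- A *min gate* has correct value $\min(\pi_u+a)$. It sends a free arc of capacity $N_g$ to the sink, and receives from each input an arc of capacity $2N_g$ and cost $a$. The sink is always an input, with offset 0.

A gate that misses its correct value by $x$ pays at least $N_g|x|$ extra on its own arcs. Let $N_g$ be at least twice the total strength of the gates that read $g$. Then correcting the gates in topological order never increases the sum in (7). The correct values are therefore optimal, and (7) equals
$$\sum_{\max}N_g\pi_g+\sum_{\min}N_g(t-\pi_g). \tag{8}$$

Let $t$ range over the odd integers between $2^\ell$ and $3\cdot2^\ell$. Form the gates $u_1=t-2^\ell$, $v_1=2^\ell$, and, for $i<\ell$,
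$$u_{i+1}=\max(u_i,v_i)-2^{\ell-i-1},\qquad v_{i+1}=\min(u_i,v_i)+2^{\ell-i-1}.$$
Then $u_i+v_i=t$. The differences $\Delta_i=u_i-v_i$ satisfy $\Delta_{i+1}=|\Delta_i|-2^{\ell-i}$ and $\Delta_\ell=\pm1$. Their signs determine $t$, so all $2^\ell$ sign patterns occur. Regard $u_i$ and $v_i$ as the two literals of variable $i$, a literal being true when it exceeds $t/2$.

Take a formula in conjunctive normal form with $\ell+\ell'$ variables. For each clause, form the maximum of its literals among the first $\ell$ variables. For each assignment to the last $\ell'$ variables, form the minimum over the clauses that it leaves unsatisfied. The output gate is the maximum of these $2^{\ell'}$ gates. The formula is satisfiable exactly when the output exceeds $t/2$ for some $t$.

Give the output strength 1, and make all other strengths multiples of $T=2^{\ell+2}$. Then the output is (8) reduced modulo $T$.

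To obtain a budget problem, replace an arc of capacity $c$ and cost $a$ by two links in series. The first has capacity $c$ and price $T$. The second has capacity 0 and price $a$, or copies the first if $a=0$. Add a link from source to sink with capacity 0 and price $T$. For $t<T$ no link of price $T$ is worth enlarging, so (7) is unchanged. All slopes of $B$ are integers in $[0,T]$, so $K\le T+1$. The number of links is linear in the number of nodes.

## 6. Theorems and Proofs

We begin with the shared computation.

**Lemma 1.** *For all $\varepsilon,\beta>0$ there are $\gamma_1>0$ and $k$ with the following property. Let a matrix have $n$ columns and $R$ rows, $n^{1+\varepsilon}\le R\le n^2$, and let $N\ge n^k$ vectors be given, all entries being polynomially bounded integers. After preprocessing in time $O(NRn^{-\gamma_1})$, any entry of any of the $N$ matrix–vector products can be found in time $O(n^\beta)$.*

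*Proof.* Work modulo a sufficiently large prime of size $n^{O(1)}$.

(a) Fix an integer $Q$ and $\beta'>0$. We claim that there is $\gamma'>0$ such that every $Q\times Q$ matrix $Z$ has a factorization
$$Z^{\otimes L}=F+GH, \tag{9}$$
where $F$ and $G$ have $O(2^{\beta'L})$ nonzero entries per row and $H$ has $O(Q^L2^{-\gamma'L})$ rows.

Such factorizations survive a bounded number of products, because
$$(F_1+G_1H_1)(F_2+G_2H_2)=F_1F_2+(F_1G_2)H_2+G_1\,[H_1(F_2+G_2H_2)].$$
By Gaussian elimination it suffices to treat diagonal matrices, which are trivial, and the identity plus a single entry $x$ in position $(a,b)$.

In the latter case, $(Z^{\otimes L}f)(r)=\sum_Jx^{|J|}f(r^J)$. Here $J$ ranges over sets of positions where the string $r$ has letter $a$, and $r^J$ has $b$ in those positions. Call a string *rare* if its number of $a$'s differs from $L/Q$ by at least $\rho L$. At most $2Q^Le^{-2\rho^2L}$ strings are rare. For each rare string and each $i=0,\dots,L$, let $H$ compute the above sum restricted to positions after $i$.

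If $r$ is not rare, put the terms with $|J|<j=\lceil2\rho L\rceil$ in $F$. Group the other terms by the first $j$ elements of $J$. Changing those $j$ letters gives a rare string, so each such group is a multiple of a row of $H$. There are at most $\sum_{i\le j}\binom Li$ terms and groups. A small $\rho$ gives (9).

(b) Put $Q=r+2$ and consider the trilinear form
$$x_0y_0z_{r+1}+\sum_{i=1}^r(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0).$$
It is a restriction of the Coppersmith–Winograd form [7]. Thus it is the value at $\xi=0$ of a polynomial family of forms that have rank at most $Q$ for $\xi\ne0$.

Give the four kinds of terms the frequencies
$$1/Q,\qquad \nu/Q,\qquad 1-(2+\nu)/Q,\qquad 1/Q,$$
with rational $\nu\in(1,1+\varepsilon/2]$. These are determined by their marginals on the index classes $\{0\},\{1,\dots,r\},\{r+1\}$. In this situation the laser method [7, 16] obtains from the $L$-th power, by setting variables to zero, $e^{h_0L-o(L)}$ independent blocks with these frequencies. Here $h_0$ is the least of the three marginal entropies.

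As $Q\to\infty$, the entropies for $x$ and $y$ are asymptotic to $(1+\nu)Q^{-1}\log Q$, and that for $z$ to $2Q^{-1}\log Q$. Fix $Q$ so that the last is the least. Then $h_0=\log Q-(r/Q)\log r$.

Each block multiplies a $b^\nu\times b$ matrix, $b=r^{L/Q}$, by $r^{(1-(2+\nu)/Q)L}$ vectors. Put the same matrix in every block. Together the blocks multiply it by $a$ vectors, where
$$a\,b^\nu=e^{h_0L-o(L)}\,r^{(1-2/Q)L}=Q^{L-o(L)}. \tag{10}$$
Interpolate at $O(L)$ nonzero values of $\xi$. The outputs are then coordinates of a sum of $O(L)$ vectors $Z^{\otimes L}(\tilde y\circ\tilde x)$. Here $Z$ is $Q\times Q$ and $\circ$ is the coordinatewise product. The vector $\tilde y$ depends only on the matrix, and $\tilde x$ depends linearly on the $a$ vectors and not on the matrix.

(c) Choose $L$ with $n\le b=O(n)$, and cut the given matrix into $O(R/b^\nu)$ slices of $b^\nu$ rows. For each set of $a$ vectors, store the vectors $\tilde x$ once, and store $H(\tilde y\circ\tilde x)$ for every slice. By (9), with $\beta'$ small, each output is a known combination of $O(n^\beta)$ stored numbers. By (10), at most $n_1=aRn^{-2\gamma_1}$ numbers are stored, for some $\gamma_1\in(0,\varepsilon/2]$.

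The stored numbers are obtained from the $an\le n_1$ inputs by one fixed matrix, computable in polynomial time. Lotti and Romani [13] show that for each $\xi>0$ there is $k_0$ such that an $n_1\times n_1$ matrix can be applied to $n_1^{k_0}$ vectors in time $O(n_1^{1+\xi})$ each. Choose $\xi$ with $n_1^\xi\le n^{\gamma_1}$, and then $k$ large. ∎

Call a function on arcs $e=uv$ *separable* if it is a sum of $\Gamma$ products $k_ef_uf'_v$ of polynomially bounded integers, where $k_e$ is common to all problems.

**Lemma 2.** *There is $\gamma\in(0,\mu/4]$ such that, for a batch of at least $n^k$ problems with $k$ large, the following take expected time $\Gamma mn^{-\gamma}$ per problem:*

*(a) listing the arcs of a class on which a separable function $g$ is nonzero, provided their expected number is at most $\Gamma m/W$;*

*(b) computing (6).*

*Proof.* Treat private arcs directly. Combining its defining equations with large multipliers, we can write a class as $\{e:\zeta_e=0\}$, where $\zeta_e=\alpha_e+i_u+j_v$ and $\alpha_e$ is common to all problems.

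Cut the arcs leaving each node into bundles of at most $D=n^{\mu/2}$ arcs. Let $\gamma_1$ be given by Lemma 1 for $\varepsilon/4$ and $\beta=\mu/8$, and put $\gamma=\min(\gamma_1/2,\mu/4)$. Choose a random prime $p$ between $Dn^\gamma$ and $2Dn^\gamma$. In expectation, at most $\Gamma m/p$ arcs have $p\mid\zeta_e$ and $\zeta_e\ne0$.

We compute, for each bundle, the sum of $g_e^2$ over its arcs with $p\mid\zeta_e$. Consider one term $k_ef_uf'_v$ of $g^2$. Form a matrix with rows (bundle, $i$) and columns $(v,j)$, where $i,j$ are residues modulo $p$. An arc of the bundle with head $v$ contributes $k_e$ if $\alpha_e+i+j\equiv0$. Each problem supplies the vector with $f'_v$ in position $(v,j_v)$, and reads row $i=i_u$ of each bundle.

By Lemma 1 this costs $\Gamma\big((pm/D)n^{-\gamma_1}+(m/D)n^{\mu/4}\big)$ per problem. Reading the bundles with nonzero sum costs $\Gamma D(m/W+m/p)$ in expectation. This proves (a).

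For (b), compute the bundle sums with $c_e$ in place of $g_e^2$. The procedure above with $g=\zeta$ lists exactly the arcs wrongly included, and we subtract these. Repeat with heads and tails exchanged. ∎

We turn to the related problems. For fixed numbers $w_{e\sigma}\in[0,W]$, put
$$L^w(\pi)=\sum_el_e(z_e),\qquad l_e=\omega(x)-\sum_\sigma w_{e\sigma}\psi_{e\sigma},\qquad x=\lambda c_ez_e.$$
Differentiation in $z_e$ gives
$$-\psi''=\frac{q\,\omega'(x)^2}{(q\sigma+\bar s)^2}-\frac{q\lambda c\,\omega''(x)}{q\sigma+\bar s}.$$
Since $\bar s\ge W^2/(\lambda c)$, the negative terms contribute only $o((\lambda c)^2\omega''(x))$ to $l_e''$. If $|x|\ge1$ then $\omega'(x)^2\ge1/4$. If $|x|\le1$ then $\sum_\sigma qw_{e\sigma}/(q\sigma+s)^2=o((\lambda c)^2\omega''(x))$. In both cases
$$l_e''\ \ge\ \frac1{2(|z_e|+1/\lambda c_e)^2}+\sum_\sigma\frac{q\,w_{e\sigma}}{4(q\sigma+s_e)^2}. \tag{11}$$
With the actual weights, $g_e''=l_e''+\sum_\sigma P''\psi'^2$. Hence also
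$$\frac1{2s_e^2}\le g_e''\le\frac A{s_e^2},\qquad |g_e'-\lambda c_e\operatorname{sign}z_e|\le\frac A{s_e}. \tag{12}$$

Let $X^*$ be optimal for a given $\pi^*$, with exponents $u^*$ and weights $w^*$. Each $X^*_\sigma$ is positive definite, because $S$ has infinite slope at singular matrices. Stationarity in the off-diagonal entries gives, for every $(\pi,X)$,
$$\Psi(\pi,X)-\Psi(\pi^*,X^*)=L^{w^*}(\pi)-L^{w^*}(\pi^*)+d\sum_\sigma\mathrm{Rel}(X_\sigma,X_\sigma^*)+\sum_{e,\sigma}\mathrm{Rem}_{e\sigma}. \tag{13}$$
Here $\mathrm{Rel}(X,Y)=\operatorname{tr}X(\log X-\log Y)$, and $\mathrm{Rem}$ is the remainder of $P$ from $u^*$ to $u$. We have
$$\mathrm{Rel}(X,Y)\ge\|X^{1/2}-Y^{1/2}\|_F^2,\qquad \mathrm{Rem}\ge(\sqrt w-\sqrt{w^*})^2 . \tag{14}$$
Both follow from $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. For the first, expand in the two eigenbases. For the second, use that the conjugate of $P$ has second derivative at least $1/w$.

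Write $R=X_\sigma^{1/2}$. Its rows $R_u$ are unit vectors, so $(R_{uk}^2)_k$ is a probability distribution for each node $u$. The total variation distance between the distributions of $u$ and $v$ is at most $\|R_u-R_v\|$.

**Lemma 3.** *Let $(\pi,X)$ and $(\pi+h,X')$ have gap at most $E$ in one related problem, $1\le E\le m$. Then for every scale $\sigma$,*
$$\sum_e\chi(h_e/s_e)+\sum_e\big(\sqrt{w_{e\sigma}}-\sqrt{w'_{e\sigma}}\big)^2+d\|R-R'\|_F^2+\sum_ew_{e\sigma}\chi(h_e/\sigma)\le\Gamma E. \tag{15}$$
*Moreover, for any Euclidean vectors $f_u$,*
$$d\sum_{u,k}R_{uk}^2\,\chi(\|f_u-f_k\|)\le\Gamma\Big(E+\sum_ew_{e\sigma}\chi(\|f_e\|)\Big). \tag{16}$$

*Proof.* Use (13) with the optimum $(\pi^*,X^*)$. The gradient of $L^{w^*}$ vanishes at $\pi^*$. By (11) and (14), each of the two states has
$$\sum_e\omega\Big(\frac{z_e-z_e^*}{s_e^*}\Big)+\sum_eqw^*_{e\sigma}\,\omega\Big(\frac{z_e-z_e^*}{q\sigma+s_e^*}\Big)+d\|R-R^*\|_F^2+\sum_e(\sqrt w-\sqrt{w^*})^2=O(E).$$
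Now (15) follows by the triangle inequality. We use that $s_e\ge s_e^*/2$ unless the first summand for $e$ exceeds a constant, that only short arcs have appreciable weight, and that $w\le2w^*+2(\sqrt w-\sqrt{w^*})^2$.

The same comparisons show that it suffices to prove (16) at the optimum. Let $V$ be the random diagonal unitary matrix with entries $\exp(i\langle\xi,f_u\rangle)$, where $\xi$ is standard Gaussian. Put $Y=\mathbb E\,VX^*V^\dagger$. Then $Y$ is feasible, with entries $X^*_{uk}\Phi_{uk}$, where $\Phi_{uk}=\exp(-\|f_u-f_k\|^2/2)$. Stationarity of $X^*$ and convexity of $S$ give
$$d\,(S(X^*)-S(Y))\le\kappa\sum_ew_{e\sigma}^*(1-\Phi_e).$$
On the other hand, by (14) and because the mean minimizes squared distance,
$$S(X^*)-S(Y)=\mathbb E\,\mathrm{Rel}(VX^*V^\dagger,Y)\ge\mathbb E\|VR^*V^\dagger-Y^{1/2}\|_F^2\ge\sum_{u,k}R_{uk}^{*2}(1-\Phi_{uk}^2).$$
Both $1-\Phi_{uk}$ and $1-\Phi_{uk}^2$ are within constant factors of $\chi(\|f_u-f_k\|)$. ∎

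**Lemma 4.** *A state with gap $E\le m$ for $\lambda$ has gap at most $2E+\Gamma r^2m$ for $\lambda(1\pm r)$, if $0\le r\le3\eta$.*

*Proof.* Write $\Psi_\pm$ for the two new functions. Both $\lambda\partial_\lambda\psi$ and $\lambda^2\partial_\lambda^2\psi$ are $O(q)$, and $x^2\omega''(x)\le1$. By (5) and $P''\le P'$,
$$|\Psi_++\Psi_--2\Psi|\le\Gamma r^2m$$
at the given state and at the optimum $(\pi^*,X^*)$ for $\lambda$. It therefore suffices to show that this optimum has gap at most $\Gamma r^2m$ for each of $\Psi_\pm$. The two new gaps of the given state then sum to at most $2E+\Gamma r^2m$.

Identity (13) remains valid with $\Psi_\pm(\pi,X)$ and $L_\pm^{w^*}(\pi)$ in place of $\Psi(\pi,X)$ and $L^{w^*}(\pi)$. At $(\pi^*,X^*)$ its last sum is at most $\Gamma r^2m$. It remains to bound the possible decrease of $L^{w^*}_\pm$.

Since $\nabla L^{w^*}(\pi^*)=0$, the linear part of $L_\pm^{w^*}$ at $\pi^*$ is $\sum_e(l'_{e,\pm}-(1\pm r)l_e')h_e$. Differentiating in $\lambda$ bounds the coefficient of $h_e$ by
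$$O(r)\Big(\frac1{|z_e|+1/\lambda c_e}+\sum_\sigma\frac{qw^*_{e\sigma}}{q\sigma+s_e}\Big).$$
Compare term by term with (11) and use (3). The decrease is at most $O(r^2)(m+q\sum w^*)\le\Gamma r^2m$. ∎

**Lemma 5.** *Suppose $(\pi,X)$ has gap $O(m)$, and that neither changing $\pi$ alone nor changing $X$ alone lowers $\Psi$ by more than $E$. Then the gap is at most $\Gamma WE$.*

*Proof.* Let $X^*$ be optimal for $\pi$, with weights $w^*$. Let $\pi^\circ$ be optimal for $X$, with weights $w^\circ$. Then $\pi^\circ$ minimizes $L^\circ=L^{w^\circ}$.

The difference $\Psi(\pi,X)-\Psi(\pi^\circ,X)$ equals $L^\circ(\pi)-L^\circ(\pi^\circ)$ plus remainders of $P$. Together with (13) and (14), this gives
$$L^\circ(\pi)-L^\circ(\pi^\circ)\le E,\qquad\sum(w^*-w^\circ)^2=O(WE).$$

For $\pi'$ in the polynomial range, $|\psi(\pi')-\psi(\pi^\circ)|^2\le\Gamma\chi((z'_e-z_e^\circ)/s_e^\circ)$. By (11), the sum of these squares is at most $\Gamma(L^\circ(\pi')-L^\circ(\pi^\circ))$. By the inequality of the means, $L^{w^*}-L^\circ$ therefore changes between $\pi^\circ$ and $\pi'$ by at most $L^\circ(\pi')-L^\circ(\pi^\circ)+\Gamma WE$.

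Apply this to $\pi$ and to the global optimum $\hat\pi$. We get $L^{w^*}(\hat\pi)-L^{w^*}(\pi)\ge-\Gamma WE$, and (13) completes the proof. ∎

**Lemma 6.** *Step A takes time $n\tau^{-O(1)}$ and succeeds with high probability. Afterwards, entries of $X_\sigma$ are available within any prescribed error $r\ge\tau^2$ in time $\Gamma/r^2$.*

*Proof.* We use matrix exponential weights, as in [3]. Fix $\sigma$ and put $\Lambda=\tau^{-5}$. Over positive semidefinite matrices of trace $n$, minimize $S+f$, where
$$f(X)=d^{-1}\sum_eP(u_{e\sigma})+\Lambda\sum_u|X_{uu}-1|.$$

Start with $X_1=I$. Estimate a subgradient of $f$ at $X_i$ by a matrix $G_i$, using a random projection of $X_i^{1/2}$ and a fresh sample of $O(\log n)$ arcs per node. With high probability $\|G_i\|\le2\Lambda$. Let $X_{i+1}$ be the multiple of $\exp(-(G_1+\dots+G_i)/i)$ with trace $n$. This matrix minimizes $\sum_{j\le i}(S+\langle G_j,\cdot\rangle)$.

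The regret after $T$ steps is $\sum_ii\,\mathrm{Rel}(X_i,X_{i+1})=O(\Lambda^2n\log T)$, since successive exponents differ by $O(\Lambda/i)$ in norm. Projections with relative error $r'$ add $O(r'\Lambda n)$ to the average loss. Sampling adds $O(\Lambda n\sqrt{\log n/T})$, by Azuma's inequality.

So for $T$ and $1/r'$ of size $\tau^{-O(1)}$, the mean $\bar X$ of the iterates is within $\tau^3n$ of optimal. Its value is $O(n\log n)$, whence $\sum|\bar X_{uu}-1|=O(n\log n/\Lambda)$.

Normalize the Gram vectors of $\bar X$. This moves $\bar X$ by $O(n\sqrt{\log n/\Lambda})$ in trace norm. The arc sum in $f$ is $\kappa W$-Lipschitz in that norm, and Fannes's continuity inequality bounds the change in $S$ with a logarithmic factor. The total error over all scales is below $\tau^2n$, which is $\tau^2m$ in (4).

Projections of all these Gram vectors are computed from the Taylor series of the sparse exponents. A Johnson–Lindenstrauss projection to $O(r^{-2}\log n)$ dimensions gives the last assertion. ∎

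We need two inequalities for a $\phi$-expander and a node vector $x$ with $D$-weighted median zero:
$$\sum_vD_v\,\omega(x_v)\le8\phi^{-2}\sum_e\omega(x_e),\qquad \sum_vD_v\,\chi(x_v)\le O(\phi^{-2})\sum_e\chi(x_e). \tag{17}$$
For the first, integrate the cut condition over the level sets of $\operatorname{sign}(x_v)\omega(x_v)$. This gives
$$\phi\sum_vD_v\omega(x_v)\le\sum_{e=uv}|x_e|\max(|\omega'(x_u)|,|\omega'(x_v)|).$$
By (3) and $\omega'^2\le2\omega$, the right side is at most $(4/\phi)\sum\omega(x_e)+(\phi/2)\sum D_v\omega(x_v)$. For the second inequality, first clip $x$ to $[-1,1]$.

**Lemma 7.** *Let $\pi+h^*$ minimize $\Psi(\cdot,X)$. With high probability the following hold throughout Step D. The dropped guards have total volume at most $W^{O(1)}$ times the number of marked arcs. Also, $h^*$ extends to the extra nodes so that*
$$\sum_{\rm live}D_v\,\omega(x^*_{vC})\le W^{O(1)}\sum_{e\ \rm unmarked}\omega(h_e^*/s_e). \tag{18}$$

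*Proof.* The first assertion follows from (T2). Let $h_C^*$ be a weighted median of $h^*$ over the undropped nodes of $C$. For explicit groups, (18) follows from (17), since the pruned expanders consist of unmarked arcs.

Consider the implicit groups of scale $\sigma$. At each node, rank the $\sigma$-short arcs by $|h_e^*|$. Call an arc *exceptional* if it is among the $\phi d/50$ largest at both its ends. The vector $h^*$ is fixed before the sample is drawn. So with high probability each node has at most $\phi\varrho d/25$ sampled exceptional arcs.

A cut of a pruned expander has at least $\phi\varrho d/3$ sampled arcs per node on its smaller side. At least $\phi\varrho d/4$ per node remain when the exceptional arcs are removed, so (17) still applies.

Each remaining arc has an end with $\phi d/50$ short arcs ranked above it. At least half of these are unmarked, since that end was not deleted. Bound the arc's term by the average over those unmarked arcs. A node has at most $2\varrho d$ sampled arcs, and $\omega(h_e^*/\sigma)\le4q^2\omega(h^*_e/s_e)$ for short arcs. Summing gives (18) with factor $\Gamma\phi^{-3}$. ∎

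**Lemma 8.** *Suppose the gap is $O(m)$ and the guards have total volume at most $\Gamma m$. With high probability Step D lowers $\Psi$ by some $\Pi\ge0$ in time $W^{O(1)}(\Pi+\tau^2m)$, and*
$$\Psi(\pi,X)-\min\Psi(\cdot,X)\le W^{O(1)}(\Pi+\tau^2m).$$

*Proof.* There are at most $n\tau^{-O(1)}$ guards.

*Gradients.* By (12) and (I), we have $g_e'(z_e)=\lambda c_e\epsilon_e+r_e$ with $|r_e|=O(A/\sigma_C)$. Indeed, a wrong recorded sign forces $|z_e|\le\sigma_C/10$, and hence $\lambda c_e=O(W^2/\sigma_C)$.

The terms $\lambda c_e\epsilon_e$ are summed over hidden arcs by subtracting the exposed arcs from (6). The terms $r_eh_e$ regroup as $\sum_{\rm live}r_{vC}(h_v-h_C)$, where $r_{vC}$ is a signed sum over the hidden arcs that $C$ owns at $v$.

Estimate $r_{vC}$ from $\tau^{-O(1)}$ fresh samples, and again whenever $\tau D_v/(AW)$ more of its arcs are exposed. This keeps it within $U/(4\alpha)$, at total cost $n\tau^{-O(1)}$. By Lemma 6, the derivative of an exposed arc is found within $U/(4\alpha)$ in time $W^{O(1)}$. Between refreshes, the derivative of any edge term changes by $O(A\varepsilon_0U)$.

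So each edge term is known within $U/(2\alpha)$. Every move therefore lowers $M$ by at least $\varepsilon_0/(2\alpha)$. At termination,
$$\langle\nabla M,f\rangle\ge-2\sum U_e|f_e|\quad\text{for all }f, \tag{19}$$
the sum being over exposed arcs and live guards.

*Work.* A live guard has $|x|\le2\theta$. By (12), a hidden arc has remainder at most $16A(x_{uC}^2+x_{vC}^2)$. These remainders sum to at most $Q/2$, so
$$\Psi(\pi+h,X)-\Psi(\pi,X)\le M-Q/2 .$$

Releasing a guard adds at most $128AD_v\theta^2$ to $M$ and removes $300AD_vx_{vC}^2$. A release for stretch thus lowers $M$ by at least $AD_v\theta^2$. The initial releases do not change $M$.

A marked arc has moved by at least $s_e/4$ while exposed, with $U=\Omega(1/s_e)$. So the number of marks is at most $O(\alpha)$ times the decrease due to moves. By Lemma 7, for small $\theta$ the dropped guards cancel at most half of that decrease.

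It follows that $Q\le2\Pi$. It also follows that the number of moves, the released volume, and the number $N_0$ of exposed arcs are at most $W^{O(1)}\Pi+n\tau^{-O(1)}$. This gives the time bound.

*Progress.* Take the final $h$, and put $f=h^*-h$ and $M_0=M-Q$. Let
$$\Omega=\sum_{\rm hidden}\omega(h_e^*/s_e)+\sum_{\rm exposed}\omega(f_e/s_e'),$$
where $s'_e$ is the final width. By (12),
$$\Psi(\pi+h^*,X)-\Psi(\pi,X)\ge M_0(h)+\langle\nabla M_0(h),f\rangle+\Omega/2,$$
and $M_0(h)\ge-\Pi-Q$. By (19),
$$\langle\nabla M_0,f\rangle\ge-\sum_{\rm exposed}\frac{|f_e|}{8s'_e}-\sum_{\rm live}D_v\,(2\tau+600A|x_{vC}|)\,(|x^*_{vC}|+|x_{vC}|).$$

By (3), one quarter of $\Omega$ pays for the first sum up to $O(N_0)$. An unmarked exposed arc has $|h_e|\le3s_e/4$, so $\omega(h_e^*/s_e)=O(1+\omega(f_e/s_e'))$. Hence (18) gives
$$\Omega+N_0\ge W^{-O(1)}\sum_{\rm live}D_v\,\omega(x^*_{vC}).$$
By (3) again, since $\theta$ and $\tau$ are small, another quarter of $\Omega$ pays for the second sum up to $W^{O(1)}(N_0+Q+\tau^2m)$. Substituting the bounds on $N_0$ and $Q$ proves the lemma. ∎

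**Lemma 9.** *Suppose all states so far in an epoch have gap at most $E_0=W^{O(1)}\tau^2m$. Then Steps B and C have taken expected time $\Gamma\eta^2m$ in that epoch, and the guards have total volume at most $\Gamma m$.*

*Proof.* Let $I$ be a dyadic interval of rounds over which $\lambda$ grows by a factor $1+r_I$. By Lemma 4, the states at its two ends have gap at most $E_I=2E_0+\Gamma r_I^2m$ for the earlier $\lambda$, so Lemma 3 applies. Evaluating the later weights at their own $\lambda$ changes them by a factor $e^{O(qr_I)}$, which preserves (15) by (5). There are $W^{O(1)}/\tau$ rounds and $O(\log n)$ dyadic lengths, so
$$\sum_IE_I\le\Gamma\eta^2m+W^{O(1)}\tau m\le\Gamma\eta^2m. \tag{20}$$

*Step B.* An arc of nominal scale $\sigma$ has $\psi_{e\sigma}\le6$. If $\kappa(1-X_\sigma(e))\ge\log W+6$, its weight is at least $W/2$. By (5) there are at most $\Gamma m/W$ such arcs.

The ends of any other arc are at distance $O(\sqrt{\log n/\kappa})$. Each grid separates them with probability at most $e^{-\sqrt{\log n}}$, and all grids do so with probability at most $1/n$.

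The product over the grids of the Hamming distances between the binary cell numbers of $u$ and $v$ is nonzero exactly on the arcs to be listed. It is separable, having $(O(\log n))^{\lceil\sqrt{\log n}\rceil}$ terms. So Lemma 2 applies.

*Step C1.* Fix $\sigma$. Call $u$ *unstable* if some dyadic interval, with change $h$ in $\pi$ and with matrices $R,R'$ at its ends, has
$$\|R_u-R_u'\|>\log^{-2}n\qquad\text{or}\qquad\sum_kR_{uk}^2\,\chi((h_u-h_k)/\sigma)>\log^{-5}n .$$
By (15), (16) and (20), at most $\Gamma\eta^2n$ nodes are unstable.

Two stable nodes $u,v$ of one cell have $\|R_u-R_v\|\le1/5$ in every round. So for each dyadic interval their distributions overlap, and by Markov's inequality some $h_k$ is within $\sigma/\log^2n$ of both $h_u$ and $h_v$. Their changes since round 0 therefore differ by $O(\sigma/\log n)$.

If most nodes of a cell are stable, its median lies between two stable values, and this rule scans none of its stable nodes. Thus each grid causes at most twice as many scans as there are unstable nodes.

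*Step C2.* A node is on the lighter side of a split $O(\log n)$ times in the epoch. So (T1) cuts at most $\Gamma\phi\varrho m$ sampled arcs altogether. In each round, Chernoff's bound and a union bound over all partitions show that the short arcs newly cut number at most $2/\varrho$ times the sampled ones, plus $O(n\log n/\varrho)$. Hence at most $\Gamma\phi m$ arcs are short when they are cut. Their total weight in round 0 is at most $\Gamma m/W$.

An arc that is not short when cut has negligible weight in that round. Decompose the elapsed time into dyadic intervals, and use the second sum in (15) together with (20). The total weight of these arcs in round 0 is at most $\Gamma\eta^2m$.

Apply (16) in round 0, with $f_u$ the unit coordinate vector of the part of $u$ in the latest $\mathcal P_\sigma$. All but $\Gamma\eta^2n$ nodes have at least $3/4$ of their distribution in their own part. Two such nodes of one cell lie in the same part. If they form a majority of the cell, their part held most of the cell in every earlier round too, and this rule scanned none of them. So C2 scans at most $\Gamma\eta^2n$ nodes.

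*Steps C3 and C4.* The explicit groups own disjoint sets of arcs. By (17), (15) and (T2), the volume removed for an interval $I$ is at most $\Gamma E_I$. So at most $\Gamma\eta^2m$ arcs need a new owner. The volume created in C4 is proportional to the number of arcs handled, and the time is at most $\Gamma$ times that number. This also bounds the total volume.

A scan costs $\Gamma d$, and the remaining work is $n\tau^{-O(1)}$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $k$ such that the following holds. Let $N$ feasible minimum cost flow problems with polynomially bounded integer data differ only in their supplies. Suppose their network has $n$ nodes and $m$ arcs, $n^{1+\varepsilon}\le m=O(n^2)$. Then integral optimal dual solutions, each correct with high probability, can be found in total expected time $O(Nm^{1-\delta}+n^k)$.*

*Proof.* Pad the batch to the size required by Lemma 2; this accounts for the term $n^k$.

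Each $g_e$ is least at $z_e=0$, and exceeds its minimum by at most $\omega(\lambda c_ez_e)$. So the gap after the first Step A is at most $\tau^2m+1$.

Proceed by induction on the rounds, with Lemma 9 supplying the volume bound for Lemma 8. By Lemmas 5 and 8, a round takes gap $E$ to at most $(1-W^{-C})E+O(\tau^2m)$, for an absolute constant $C$. Thus $W^{C+1}$ rounds take it to at most $E/4+O(W^C\tau^2m)$. By Lemma 4, the next change of $\lambda$ at most doubles the gap and adds $\Gamma\tau^2m$. The gap therefore stays below some $E_0=W^{O(1)}\tau^2m$.

Since $\Pi\le E_0$ in each of the $W^{O(1)}/\tau$ rounds, Steps A and D take total time $W^{O(1)}\tau m\le m/W$. By Lemma 9, the $O(\log n/\eta)$ epochs add $\Gamma\eta m$. This is $O(m^{1-\delta})$ for $\delta=\gamma/5$. Failure probabilities can be made smaller than any fixed power of $1/n$, so with a polynomial cutoff on the running time they do not affect the expectation.

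In the polynomial range, $|x|-O(\log n)\le\omega(x)\le|x|$. Hence at the end $\Theta(\pi)\le\min\Theta+\Gamma m/\lambda$.

Choose $r$ uniformly in $[0,1)$ and return $\lfloor\pi+r\rfloor$. Each $z_e$ is rounded to an adjacent integer with its mean preserved, so the expected value of $\Theta$ is unchanged. As $\Theta$ is now an integer, the result is optimal except with probability $\Gamma m/\lambda$. ∎

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta>0$ and $k$ such that the parametric budget problem with polynomially bounded integer data and $m\ge n^{1+\varepsilon}$ links can be solved, with high probability, in expected time $O(Km^{1-\delta}+n^k)$. Each allocation produced enlarges $O(n)$ links.*

*Proof.* First we find $B(v)$ and an optimal allocation for a batch of integers $v$. Multiply the costs of the free and paid arcs by $2nm^2$, and add independent random integers from $1$ to $m^2$. A flow optimal for the new costs is optimal for the old, since the perturbation cannot change the sign of a simple cycle of nonzero cost.

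For a fixed integral $\pi$, each perturbed arc has $z_e=0$ with probability at most $m^{-2}$, independently of the others. There are $n^{O(n)}$ vectors $\pi$ in the polynomial range. So with high probability each of them has only $O(n)$ arcs with $z_e=0$.

Apply Theorem 1. By Lemma 2, list the arcs with $z_e=0$ and compute (6). Arcs with $z_e>0$ are full and arcs with $z_e<0$ are empty, so these data determine the supplies left for the listed arcs. One flow computation on those $O(n)$ arcs [18] completes an optimal flow. Paid arcs are never full, so the allocation is the flow on the listed paid arcs. Its price is $B(v)$.

Now take a power of two $V>\sum c_{ij}$ and evaluate $B$ at $0$ and $V$. Bisect $[0,V]$, evaluating all midpoints of one level as a batch. Stop at intervals of length 1, and at intervals whose midpoint value lies on the chord. By convexity, $B$ is linear on the latter. Every interval that is divided has a breakpoint in its interior. So there are $O(\log n)$ batches of $O(K)$ problems each, and every breakpoint is evaluated. ∎

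**Theorem 3.** *Assume SETH for randomized algorithms. Then there are no $\delta>0$ and $k$ such that the parametric budget problem with polynomially bounded integer data and $m=O(n)$ can be solved in expected time $O(Km^{1-\delta}+n^k)$. This holds even if only the curve $B$ is required.*

*Proof.* Suppose otherwise, with $\delta\le1$ and $k$ a positive integer. Apply Section 5 to a formula of bounded clause length with $\ell+\ell'$ variables, where $\ell=k\ell'$. The network has $n=2^{\ell'}\ell^{O(1)}$ nodes, $O(n)$ links, data of size $2^{O(\ell)}=n^{O(1)}$, and $K=O(2^\ell)$.

From $B$ we obtain the left side of (7) for all $t$ in time $O(2^\ell)$, and so decide satisfiability. The total time is
$$2^{\ell+(1-\delta)\ell'}\ell^{O(1)}=2^{(1-\delta/(k+1))(\ell+\ell')}\ell^{O(1)} .$$
The saving in the exponent does not depend on the clause length. This contradicts SETH. ∎
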